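\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Pol}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of the memory capacity bound\\ for two layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two layer neural network with an even number $m$ of hidden neurons can fit arbitrary labels on $md/2$ generic points of $\R^d$, provided its activation is real analytic at some point and is not a low degree polynomial there. Madden and Thrampoulidis derived this theorem from rank formulas for Khatri-Rao products. We give a short proof that works with the function computed by the network and expands no minors of its Jacobian. For non-polynomial activations the proof consists of two brief lemmas. For polynomials of degree other than two, it uses an exchange argument and one cubic identity. Quadratic activations need a separate argument, which we supply, because the original rank formula is false for them. We also weaken the hypothesis on polynomial activations so that it involves only the degree.
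\end{abstract}

\section{Introduction}

A basic measure of the expressivity of a machine learning model is its memory capacity: the largest number of generic inputs to which it can assign arbitrary labels. A smooth model cannot memorize more labels than it has parameters. The question is how close a given architecture comes to this limit.

Fix an activation $\psi:\R\to\R$ and data $X=[x_1|\cdots|x_n]\in\R^{d\times n}$. With hidden weights $W=[w_1|\cdots|w_m]\in\R^{d\times m}$, biases $b\in\R^m$ and output weights $v\in\R^m$, a two layer network produces the labels
\[
h(W,b,v,X)=\Big(\sum_{i=1}^m v_i\,\psi\big(\ip{w_i}{x_j}+b_i\big)\Big)_{j=1}^n\in\R^n .
\]
The main theorem of \citet[Thm.~5.3]{mt} says that, for a very broad class of activations, $h(\cdot,\cdot,\cdot,X)$ is onto for generic $X$ when $m$ is even and $md\ge 2n$. In this paper ``generic'' means outside the zero set of a nonzero polynomial. Such a zero set is closed and has measure zero.

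Our plan is to (1) choose parameters at which the network is the zero function, while $n$ of its derivatives with respect to the parameters are linearly independent functions, (2) evaluate on generic data to obtain all small label vectors, and (3) rescale $v$ to obtain the rest. Only step (1) takes work, and it does not involve the data. For quadratic activations we replace it by finding a nonzero function that vanishes on the data.

\subsection{Results}

We prove the following.
\begin{itemize}
\item Theorem~\ref{thm:main}: Let $\psi$ be real analytic at a point. If it is a polynomial of degree $K$ near that point, assume $n<\binom{K+d}{d}$. If $m$ is even and $md\ge 2n$, then $h(\cdot,\cdot,\cdot,X)$ is onto for generic $X$.
\end{itemize}
For a polynomial $\sum_{k=0}^Kc_kt^k$, \citet{mt} assume that $n$ is at most the sum of $\binom{k+d-1}{k}$ over the $k\ge1$ with $c_k\ne0$. That sum is at most $\binom{K+d}{d}-1$, so Theorem~\ref{thm:main} contains their theorem. Its three cases can be read separately.

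\begin{center}
\begin{tabular}{lll}
\toprule
Activation & Main idea & Ingredients\\
\midrule
non-polynomial & parallel weight vectors & Lemmas~\ref{lem:nonpoly} and~\ref{lem:transfer}\\
degree $K\ne2$ & decreasing dimension increments & Theorem~\ref{thm:cancel} and Lemma~\ref{lem:transfer}\\
degree $2$ & a low rank quadric through the data & Theorem~\ref{thm:quad}\\
\bottomrule
\end{tabular}
\end{center}

The first case covers sigmoids, GELU and the other usual smooth activations. The first two cases use only linear algebra and calculus. The third also uses the textbook facts from topology stated in Section~\ref{sec:prelims}.

\subsection{Related work}

\citet{mt} expand the minors of the Jacobian by the Cauchy-Binet and Leibniz formulas, analyze the resulting monomials through weak compositions, and pass to analytic activations by truncating Taylor series. They then turn a full rank Jacobian at width $m/2$ into surjectivity at width $m$. Appendix~\ref{sec:appendix} shows that their polynomial rank formula is false as stated, and that for $\psi(t)=t^2$ there may be no full rank Jacobian at width $m/2$. We know of no earlier complete proof of the quadratic case.

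We keep their use of the bias and of small weights to stay where $\psi$ is analytic. Pairing neurons with opposite signs is also an established device \citep{bubeck,zhang}, and has a counterpart for tensor rank \citep{bt}. For non-polynomial activations, the shortest earlier rank argument we know is that of \citet{zhang}, as presented in \citet[App.~A]{mt}. It places the data on coordinate axes and applies a rank theorem to each of the resulting blocks. \citet{madden} uses rank one specializations for deeper networks. Lemma~\ref{lem:nonpoly} is in the same spirit, but specializes only the weights and needs no auxiliary rank theorem.

For monomial activations, the dimension of the set of network functions is given by the theorem of \citet{ah}; see \citet{ktb}. That deep theorem could be used for $K\ge3$. We avoid it because we need only $d$ of the $d+1$ dimensions that a neuron can contribute. Our substitute, Lemma~\ref{lem:increments}, is a case of the stationarity lemma of \citet[Lem.~3.2]{bc}, who trace the idea to \AA dlandsvik and to Nenashev. We prove it in full, following their exchange argument.

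Low rank matrices in spaces of real symmetric matrices have been studied by \citet{ffl}, among others. Our Lemma~\ref{lem:lowrank} is a result of this kind. Its method descends from the work of \citet{hopf} on bilinear maps. The device of imposing orthogonality by extra equations on a product of spheres appears in \citet{ccfh}.

\subsection{Organization}

Section~\ref{sec:prelims} fixes notation and lists the standard facts we use. Section~\ref{sec:spaces} carries out step (1), and Section~\ref{sec:quad} treats quadratics. Section~\ref{sec:application} proves Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} closes the paper. The appendix discusses the original rank formulas.

\section{Preliminaries}
\label{sec:prelims}

We write $z=(z_1,\dots,z_d)$ for the input variable and $\Pol_K$ for the space of real polynomials in $z$ of degree at most $K$. Its dimension is $\binom{K+d}{d}$. We write $V=\Pol_1$ for the affine functions. By polarization, the $K$th powers of elements of $V$ span $\Pol_K$.

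A zero of a smooth map into $\R^n$ is \emph{regular} if the derivative there is onto. By the inverse function theorem, the image of a map with a regular zero contains a neighborhood of $0$.

The next two subsections are needed only for quadratic activations.

\subsection{Transversality}
\label{sec:sard}

Let $\Theta$ and $U$ be open subsets of Euclidean spaces, and let $\Phi:\Theta\times U\to\R^n$ be smooth with derivative onto at every point. Then, for almost every $X\in U$, all zeros of $\Phi(\cdot,X)$ are regular \citep[Thm.~6.35]{lee}. If $\Phi$ is polynomial and $\Theta,U$ are semialgebraic, this holds for generic $X\in U$. Indeed, the exceptional set is then semialgebraic by the Tarski-Seidenberg theorem, and a semialgebraic null set lies in the zero set of a nonzero polynomial \citep[Ch.~2]{bcr}.

\subsection{Line bundles}
\label{sec:bundles}

We use cohomology with coefficients in $\F_2$; see \citet[Ch.~17]{husemoller}. A real line bundle has a first Stiefel-Whitney class, and these classes add under tensor products. If a direct sum of line bundles has a nowhere vanishing section, then the product of their classes is zero.

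Let $L_1,\dots,L_s$ be the tautological line bundles on $(\R P^{d-1})^s$, with classes $\alpha_1,\dots,\alpha_s$. Let $M$ be the projectivization of $\bigoplus_iL_i\otimes\R^d$, and let $t$ be the class of its tautological line bundle. The projective bundle formula gives
\begin{equation}
\label{eq:ring}
H^*(M)=R[t]\Big/\Big(\prod_{i=1}^s(t+\alpha_i)^d\Big),\qquad R=\F_2[\alpha_1,\dots,\alpha_s]/(\alpha_1^d,\dots,\alpha_s^d).
\end{equation}

\section{Results involving spaces of functions}
\label{sec:spaces}

This section shows that the derivatives of a few neurons span a large space. We start with the easiest case.

\subsection{Non-polynomial functions}

\begin{lemma}
\label{lem:nonpoly}
Let $\phi$ be real analytic at $0$ and not a polynomial near $0$. Then the $rd$ functions $z_k\phi(iz_1)$, where $1\le i\le r$ and $1\le k\le d$, are linearly independent on every neighborhood of $0$.
\end{lemma}
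\begin{proof}
Write $\phi(t)=\sum_jc_jt^j$, and suppose $\sum_iu_i(z)\phi(iz_1)=0$ with linear forms $u_i$. The terms of degree $j+1$ give $c_jz_1^j\sum_ii^ju_i=0$. So $\sum_ii^ju_i=0$ for infinitely many $j$. If some $u_i$ were nonzero, the last such term would dominate as $j\to\infty$. Hence all $u_i$ vanish.
\end{proof}

\subsection{Powers of affine functions}

Fix $K\ge1$ and put $N=\dim\Pol_K$. For a tuple $P=(\ell_1,\dots,\ell_j)$ in $V$, let
\[
S_P=\ell_1^{K-1}V+\dots+\ell_j^{K-1}V\subset\Pol_K .
\]
Let $\rho(j)$ be the largest dimension of $S_P$ over tuples of length $j$, with $\rho(0)=0$, and let $\delta_j=\rho(j)-\rho(j-1)$. Call a tuple \emph{general} if each of its subtuples $T$ has $\dim S_T=\rho(|T|)$. These are finitely many maximal rank conditions on polynomial matrices, so the general tuples of each length form a dense open set.

Each $f\in\Pol_K$ equals $F(1,z_1,\dots,z_d)$ for a unique homogeneous $F$ of degree $K$. A linear map $g:V\to V$ therefore acts on $\Pol_K$ by $gf=F(g(1),g(z_1),\dots,g(z_d))$. If $g$ is invertible, then $gS_P=S_{gP}$.

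\begin{lemma}
\label{lem:increments}
The sequence $(\delta_j)$ starts at $d+1$, is nonincreasing, has sum $N$, and takes each of the values $1,\dots,d$ at most once.
\end{lemma}
\begin{proof}
Clearly $\delta_1=d+1$. For a general tuple $(\ell,T)$,
\[
\dim(S_T\cap S_\ell)=d+1-\delta_{|T|+1}.
\]
The left side cannot decrease when $T$ grows, so $(\delta_j)$ is nonincreasing. It is eventually zero because $\rho\le N$. Both remaining claims follow once we show that $\delta_j=\delta_{j+1}\le d$ implies $\rho(j-1)=N$.

Take a general tuple $(\ell,P,Q)$ with $|P|=|Q|=j-1$. For all subtuples $T$ of $(P,Q)$ of length $j-1$ or $j$, the spaces $S_T\cap S_\ell$ have the same positive dimension. So adding an element to a subtuple of length $j-1$, and then deleting another, does not change this space. Repeated exchanges give $S_P\cap S_\ell=S_Q\cap S_\ell$.

Fix $0\ne f\in S_P\cap S_\ell$. For $g$ near the identity, $(\ell,P,g^{-1}Q)$ is also general, so $f\in S_{g^{-1}Q}$, that is, $gf\in S_Q$. Since $gf$ is polynomial in $g$, we get $gf\in S_Q$ for every linear map $g$. Let $F$ be the homogenization of $f$, and choose $\xi=(\xi_0,\dots,\xi_d)$ with $F(\xi)\ne0$. Given $u\in V$, set $g(1)=\xi_0u$ and $g(z_k)=\xi_ku$. Then $gf=F(\xi)u^K$. Thus $S_Q$ contains every $K$th power, and $\rho(j-1)=N$.
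\end{proof}

\subsection{Vanishing sums of powers}

Call a tuple $(\ell_i)$ in $V$ \emph{cancelling} if every $\ell_i(0)$ is nonzero and $\sum_iv_i\ell_i^K=0$ for some real numbers $v_i$, all nonzero. Listing each function twice is one way to cancel. For cubes there is a second way.

\begin{lemma}
\label{lem:cubic}
If $K=3$, there is a cancelling tuple $P$ of length at most $(d+4)^2/4$ with $S_P=\Pol_3$.
\end{lemma}
\begin{proof}
Split the basis $1,1+z_1,\dots,1+z_d$ of $V$ into two groups whose sizes $k,k'$ differ by at most one. Let $y_1,\dots,y_k$ be one group, let $y_0$ be its mean, and put $(\lambda_0,\dots,\lambda_k)=(-k,1,\dots,1)$. Since $\sum_i\lambda_i=0$ and $\sum_i\lambda_iy_i=0$, expanding the cubes gives
\[
\sum_{i,j=0}^k\lambda_i\lambda_j(y_i+y_j)^3=0 .
\]
So the functions $y_i+y_j$ with $0\le i\le j\le k$ form a cancelling tuple. The span of their squares contains every $y_iy_j$.

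Let $P$ join the tuples of the two groups. Its length is $\binom{k+2}{2}+\binom{k'+2}{2}\le(d+4)^2/4$. A product of three basis elements has two factors from the same group, so it lies in $S_P$. These products span $\Pol_3$.
\end{proof}

\begin{theorem}
\label{thm:cancel}
Let $K\ne2$ and $1\le n\le\min\{rd,N\}$. There is a cancelling tuple $P$ of length at most $2r$ with $\dim S_P\ge n$.
\end{theorem}
\begin{proof}
If $\rho(r)\ge n$, take a general $r$-tuple with nonzero constant terms and list it twice. This covers $K=1$, where $\rho(1)=N$.

Suppose instead that $\rho(r)<n$. Then $\rho(r)<N$ and $\rho(r)<rd$, so $1\le\delta_r\le d-1$. By Lemma~\ref{lem:increments},
\begin{equation}
\label{eq:count}
r<\sum_{j\le r}(d+1-\delta_j)\le\binom{d+1}{2}
\qquad\text{and}\qquad
N-rd<\sum_{j>r}\delta_j\le\binom{d-1}{2}.
\end{equation}
Together these give $N<d^3/2+d^2$. This rules out $K\ge4$, since in that case
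\[
N\ge\binom{d+4}{4}=\frac{d^3}{2}+d^2+\frac{d^2(d-1)^2+10d^2+50d+24}{24}.
\]
So $K=3$, and the second part of \eqref{eq:count} becomes
\[
2r>\frac{d^2+3d+20}{3}=\frac{(d+4)^2}{4}+\frac{(d-6)^2}{12}-\frac13 .
\]
As $2r$ is an integer, the tuple of Lemma~\ref{lem:cubic} has length at most $2r$.
\end{proof}

\section{Results involving quadratic forms}
\label{sec:quad}

We first find a nonzero quadratic form of low rank satisfying given linear conditions. We then deduce that such forms, together with affine functions, fit all labels on generic data.

\subsection{Forms of low rank}

We begin with a computation in the ring $R$ of \eqref{eq:ring}, where each $1+\alpha_i$ is invertible.

\begin{lemma}
\label{lem:parity}
If $1\le s\le d/2$, then
\[
\Omega=\prod_{i<j}(\alpha_i+\alpha_j)(1+\alpha_i+\alpha_j)\prod_i(1+\alpha_i)^{-d}\in R
\]
has a nonzero term of degree at least $s(s-1)$.
\end{lemma}
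\begin{proof}
For $1\le j\le s$, define $g_j\in\F_2[\alpha]$ by $\deg g_j<d$ and $(1+\alpha)^dg_j\equiv(\alpha+\alpha^2)^{j-1}\pmod{\alpha^d}$. Vandermonde's formula in the variables $\alpha_i+\alpha_i^2$ gives $\Omega=\det[g_j(\alpha_i)]$. The $g_j$ are linearly independent, since the lowest term of $g_j$ is $\alpha^{j-1}$.

We claim that every nonzero $g$ in their span has $\deg g\equiv d\pmod2$. Put $G=(1+\alpha)^dg$. Then $G\equiv p\pmod{\alpha^d}$ for some $p$ with $p(\alpha+1)=p(\alpha)$ and $\deg p\le2s-2\le d-2$. The polynomial
\[
G(\alpha)+G(\alpha+1)+p(\alpha)
\]
is divisible by $\alpha^d$. It is unchanged by $\alpha\mapsto\alpha+1$, so it is also divisible by $(\alpha+1)^d$. Its degree is below $2d$, so it is zero. If $\deg G$ were odd, then $p=G(\alpha)+G(\alpha+1)$ would have degree $\deg G-1\ge d-1$. This proves the claim.

The span therefore has a basis with degrees $k_1<\dots<k_s<d$ of equal parity, so $k_j\ge2(j-1)$. A change of basis over $\F_2$ preserves the determinant. Hence $\Omega$ contains the monomial $\alpha_1^{k_1}\cdots\alpha_s^{k_s}$, of degree at least $s(s-1)$.
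\end{proof}

\begin{lemma}
\label{lem:lowrank}
Let $1\le s\le d/2$. Every linear map $\Lambda$ from the quadratic forms on $\R^d$ to $\R^{sd-1}$ has in its kernel a nonzero form of rank at most $2s$.
\end{lemma}
\begin{proof}
For unit vectors $p_1,\dots,p_s\in\R^d$ and a unit vector $u=(u_1,\dots,u_s)\in(\R^d)^s$, let $q(z)=\sum_i\ip{p_i}{z}\ip{u_i}{z}$. This form has rank at most $2s$. It suffices to solve
\begin{equation}
\label{eq:system}
\Lambda q=0,\qquad \ip{p_i}{p_j}=0\quad(i<j),\qquad \ip{p_i}{u_j}=0\quad(i<j).
\end{equation}
Indeed, at a solution let $i$ be the first index with $u_i\ne0$. Then $\ip{\nabla q(p_i)}{u_i}=\|u_i\|^2+\ip{p_i}{u_i}^2>0$, so $q\ne0$.

The quotient of the set of all $(p,u)$ by the $s+1$ sign changes $(p_i,u_i)\mapsto(-p_i,-u_i)$ and $u\mapsto-u$ is the space $M$ of Section~\ref{sec:bundles}. Each scalar function in \eqref{eq:system} is even or odd under each sign change, so it is a section of a line bundle on $M$. The class of this bundle is the sum of those among $\alpha_1,\dots,\alpha_s,t$ for which the function is odd under the corresponding sign change. If \eqref{eq:system} has no solution, the product of these classes vanishes. By \eqref{eq:ring}, this means that
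\[
t^{sd-1}\prod_{i<j}(\alpha_i+\alpha_j)(t+\alpha_i+\alpha_j)=\gamma\prod_i(t+\alpha_i)^d
\]
for some $\gamma\in R[t]$ that is zero or homogeneous of degree $s(s-1)-1$. Setting $t=1$ gives $\Omega=\gamma|_{t=1}$, which contradicts Lemma~\ref{lem:parity}.
\end{proof}

\subsection{Interpolation by forms of low rank}

For $s\ge0$, let $\mathcal Q_s$ be the set of polynomials
\[
q_\theta(z)=\ell(z)+\sum_{i=1}^{2s}\sigma_i\ip{p_i}{z}^2,\qquad \theta=(\ell,\sigma,p)\in V\times\R^{2s}\times(\R^d)^{2s}.
\]
These are the elements of $\Pol_2$ whose quadratic part has rank at most $2s$.

\begin{theorem}
\label{thm:quad}
Let $n\le(s+1)d$ and $n<\binom{d+2}{2}$. For generic $X$, evaluation at $x_1,\dots,x_n$ maps $\mathcal Q_s$ onto $\R^n$.
\end{theorem}
\begin{proof}
Let $U$ be the set of $X$ in which any $d+1$ or fewer columns are affinely independent. It is open and semialgebraic, and a generic $X$ belongs to it.

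For every $X\in U$, some nonzero element of $\mathcal Q_s$ vanishes on the data. If $n\le d$, an affine function does. If $2s\ge d$, then $\mathcal Q_s=\Pol_2$ has dimension greater than $n$. Otherwise $1\le s<d/2$, and agreeing on the data with some affine function imposes $n-d-1\le sd-1$ linear conditions on a quadratic form. Take the form given by Lemma~\ref{lem:lowrank} and subtract that affine function.

Now let $\Theta$ be the open set of $\theta$ with $q_\theta$ nonconstant, and define $\Phi(\theta,X)=(q_\theta(x_j))_{j=1}^n$ on $\Theta\times U$. We have just shown that $\Phi(\cdot,X)$ always has a zero. The derivative of $\Phi$ is onto at every point, for the following reason. If $\nabla q_\theta(x_j)\ne0$, moving $x_j$ yields the $j$th coordinate direction. The remaining $x_j$ are zeros of the nonzero affine map $\nabla q_\theta$, so they lie in a hyperplane. There are thus at most $d$ of them, they are affinely independent, and varying $\ell$ changes the values at them arbitrarily.

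By Section~\ref{sec:sard}, $\Phi(\cdot,X)$ has a regular zero for generic $X$. So the image of $\mathcal Q_s$ contains a neighborhood of $0$. It is closed under scaling, so it is $\R^n$.
\end{proof}

\section{Application to two layer neural networks}
\label{sec:application}

\subsection{Memory capacity from a vanishing network}

Let $\psi$ be real analytic at $\eta$. For $\theta=(W,v)$, put $f_\theta(z)=\sum_{i=1}^mv_i\psi(\eta+\ip{w_i}{z})$. Let $E(\theta)$ be the span of its partial derivatives with respect to the entries of $\theta$, namely
\[
\psi(\eta+\ip{w_i}{z})\qquad\text{and}\qquad v_iz_k\psi'(\eta+\ip{w_i}{z}),
\]
regarded as analytic functions of $z$ on a small ball around $0$.

\begin{lemma}
\label{lem:transfer}
Suppose that, for some $\theta$, the function $f_\theta$ vanishes near $0$ and $\dim E(\theta)\ge n$. Then $h(\cdot,\cdot,\cdot,X)$ is onto for generic $X$.
\end{lemma}
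\begin{proof}
Choose linearly independent partial derivatives $\phi_1,\dots,\phi_n$. The vectors $(\phi_i(z))_{i=1}^n$ span $\R^n$ as $z$ ranges over the ball, so the analytic function $\Delta(X)=\det[\phi_i(x_j)]$ is not identically zero. Let $\Delta_0$ be the lowest nonzero homogeneous part of its Taylor series at $0$.

Take any $X\in\R^{d\times n}$ with $\Delta_0(X)\ne0$. Then $\Delta(\epsilon X)\ne0$ for small $\epsilon>0$, so $\theta$, with all biases equal to $\eta$, is a regular zero of $h(\cdot,\cdot,\cdot,\epsilon X)$. The image of this map contains a neighborhood of $0$. Since $h$ is linear in $v$, the image is $\R^n$. Finally, $h(W,b,v,\epsilon X)=h(\epsilon W,b,v,X)$.
\end{proof}

\subsection{Memory capacity of the two layer network}

\begin{theorem}
\label{thm:main}
Let $d,m,n\ge1$, and let $\psi:\R\to\R$ be real analytic at $\eta$. If $\psi$ agrees near $\eta$ with a polynomial, assume that this polynomial has degree $K\ge1$ with $n<\binom{K+d}{d}$. If $m$ is even and $md\ge2n$, then $h(\cdot,\cdot,\cdot,X)$ is onto for all $X$ outside the zero set of a nonzero polynomial.
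\end{theorem}
\begin{proof}
Write $m=2r$, so that $n\le rd$.

\emph{Non-polynomial activations.} For $1\le i\le r$, take $w_i=w_{r+i}=(i,0,\dots,0)$, $v_i=1$ and $v_{r+i}=-1$. Then $f_\theta=0$, and $\dim E(\theta)\ge rd$ by Lemma~\ref{lem:nonpoly} with $\phi(t)=\psi'(\eta+t)$. Apply Lemma~\ref{lem:transfer}.

In the remaining cases, move $\eta$ slightly to avoid the zeros of $\psi,\psi',\dots,\psi^{(K)}$. Then $\psi(\eta+t)=\sum_{k=0}^Ka_kt^k$ for small $t$, with every $a_k\ne0$.

\emph{Degree $K\ne2$.} Take the tuple $P=(\ell_i)$ from Theorem~\ref{thm:cancel}. Rescale its elements so that $\ell_i=1+\ip{w_i}{z}$, and choose nonzero $v_i$ with $\sum_iv_i\ell_i^K=0$. Give any unused neurons output weight zero. Let $\pi$ be the linear automorphism of $\Pol_K$ that multiplies the homogeneous part of degree $k$ by $\binom Kk/a_k$. For every $w$,
\[
\pi\,\psi(\eta+\ip{w}{z})=(1+\ip{w}{z})^K ,
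\]
where we identify a neuron with the polynomial it equals near $z=0$. Thus $\pi f_\theta=0$, so $f_\theta$ vanishes near $0$. The same identity and its derivatives in $w$ show that $\pi E(\theta)$ contains $\ell_i^K$ and $z_k\ell_i^{K-1}$ for all $\ell_i$ in $P$ and all $k$. These span $S_P$, so $\dim E(\theta)\ge n$. Apply Lemma~\ref{lem:transfer}.

\emph{Degree $2$.} By Theorem~\ref{thm:quad}, it suffices to reproduce each element of $\mathcal Q_{r-1}$ on the data. For small $\epsilon$, the neuron $\psi(\eta+\epsilon\ip{p}{z})/(a_2\epsilon^2)$ equals $\ip{p}{z}^2$ plus an affine function there. So $m-2$ neurons give the quadratic part and leave an affine remainder $\ell$. The last two neurons give $\ell$ exactly, because for small $\epsilon'$,
\[
\ell=\frac{\psi(\eta+\epsilon'\ell)-\psi(\eta-\epsilon'\ell)}{2a_1\epsilon'}\quad\text{on the data.}\qedhere
\]
\end{proof}

As \citet{mt} observe, the bound is tight up to a factor of $2(1+2/d)$ when $\psi$ is continuously differentiable. For $n>m(d+2)$, the attainable labels are the $C^1$ image of a space of dimension less than $n$, and so have measure zero. The degree condition is within one of necessary when $\psi$ is a polynomial on all of $\R$, since every network function then lies in $\Pol_K$.

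\section{Conclusion}
\label{sec:conclusion}

The memory capacity bound $md/2$ does not require the exact generic rank of the Jacobian. One regular zero is enough. Outside degree two, such a zero comes from a network that vanishes identically and is chosen independently of the data, up to scale. In degree two, it comes from a low rank quadric through the data. It would be interesting to have an elementary construction of that quadric.

\appendix

\section{The Khatri-Rao rank formulas}
\label{sec:appendix}

Nothing in this appendix is used above. Let $A\in\R^{m\times d}$ have rows $a_i$, and let $B\in\R^{n\times d}$. The rows of the Khatri-Rao product $B^T\odot\phi(AB^T)$ list the values of the functions $z_k\phi(\ip{a_i}{z})$ at the rows of $B$.

For $\phi(t)=t^j$, Theorem~4.2 of \citet{mt} gives the generic rank of this matrix as $\min\{md,n,\binom{j+d}{j+1}\}$. With $j=1$, $m=2$, $d=3$ and $n=6$, the formula gives $6$. But the identity $\ip{a_2}{z}\ip{a_1}{z}=\ip{a_1}{z}\ip{a_2}{z}$ is a linear relation among the six rows, so the rank is at most $5$. In the notation of their proof, equality of two monomials yields $\varphi(S)=\varphi(S')$, which does not imply $S=S'$.

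Using the biases and output weights does not repair the argument. The values $\psi(t)=t^2$, $d=7$, $n=28$ and $m=8$ satisfy the hypotheses of their main theorem. At width $4$, every derivative with respect to a parameter lies in $\ell_1V+\dots+\ell_4V$, where $\ell_i=\ip{w_i}{z}+b_i$. This space has dimension at most $4\cdot8-\binom42=26<28$. So the network of half the width never has a Jacobian of rank $n$, which is why Section~\ref{sec:quad} takes a different route.

Their non-polynomial formula (Theorem~4.5), that the rank and Kruskal rank are generically $\min\{md,n\}$, is correct. Take $a_i=(\epsilon i,0,\dots,0)$ with $\epsilon>0$ small. By Lemma~\ref{lem:nonpoly} the $md$ functions above are linearly independent. Hence every set of $\min\{md,n\}$ columns has a maximal minor that is a nonzero analytic function of $(A,B)$ near $0$, and the formula holds wherever the product of these minors is nonzero.

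\end{document}
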